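# COMMON CORRELATED EFFECTS WHEN THE FACTORS ARE NOT COMMON

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study fixed-$T$ linear panels in which the unobserved factors vary with a characteristic $w$ of the unit, such as its market or location. We assume that the factors at $w$ are linear functions of the conditional means of $m<T$ observed variables, which include the regressors. Loadings and $w$-specific time effects need not be smooth. Under conditional exogeneity, rank, and moment conditions we obtain two sharp results. With independent groups of fixed size, the slope is identified throughout the model if and only if groups have at least $2m+1$ units. When $w$ has an arbitrary unknown distribution on $[0,1]^d$ and the conditional means are Hölder of order $s$, the minimax rate has exponent $\min\{1/2,(s+s_*)/(d+2s_*)\}$, where $s_*=\min(s,1)$. Uniform $\sqrt N$ estimation is therefore possible if and only if $s\ge d/2$. Our bounds match up to constants, except that for $1<s<d/2$ they match up to $N^{o(1)}$. The estimators have a pooled instrumental variables form. Under a nondegeneracy condition, cluster-robust inference is uniformly valid, at rate $\sqrt N$ when $s>d/2$ and with a logarithmic loss otherwise.

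# 1. Introduction

The common correlated effects (CCE) estimator of Pesaran (2006) removes unobserved factors by projecting each unit's data off cross-sectional averages. Westerlund, Petrova, and Norkute (2019) studied it with fixed $T$. Brown, Schmidt, and Wooldridge (2021) [hereafter, BSW] showed that no factor model for the regressors is needed. It is enough that the factors be linear functions of cross-sectional means, and this admits discrete regressors, flexible functional forms, and arbitrary serial correlation.

These papers assume that every unit faces the same few factors. So do other fixed-$T$ methods, including Ahn, Lee, and Schmidt (2013), Higgins (2021), and Juodis and Sarafidis (2022). In microeconometric applications, however, shocks are often specific to a place, an industry, or a cohort. If each location has its own factor, the factors together can span all of $\mathbb R^T$, and no single transformation removes them. Methods that allow group-specific factors or infinitely many factors, such as Ando and Bai (2016), Freeman and Weidner (2023), Freeman and Kristensen (2026), and Juodis and Weidner (2026), let $T\to\infty$.

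The BSW formulation suggests a fixed-$T$ approach: if common factors are functions of means, local factors can be modeled as functions of conditional means. The obstacle is the first-stage sampling error that BSW emphasize. In their setting it changes the asymptotic variance. A conditional mean must be estimated from a few neighbors, and then the error produces bias. Using more neighbors produces a smoothing bias instead, which is of first order because the loadings are unrestricted.

We determine what can be achieved in this model. The maintained assumptions are conditional versions of the BSW exogeneity and rank conditions, together with bounded sixth moments. With $m$ proxy variables and groups of fixed size, $2m+1$ units per group are necessary and sufficient for identification throughout the model (Theorem 1). With a $d$-dimensional characteristic of arbitrary unknown distribution and conditional means of smoothness $s$, Theorems 2 and 4 give the following minimax risks.

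| Smoothness | Minimax risk for the slope |
|---|---|
| $s\ge d/2$ | of order $N^{-1/2}$ |
| $1<s<d/2$ | $N^{-(s+1)/(d+2)+o(1)}$ |
| $s\le 1$ and $s<d/2$ | of order $N^{-2s/(2s+d)}$ |

For example, if the conditional means are Lipschitz functions of geographic location, a continuum of factors costs nothing in rate. The order condition is still $T>m$, as in BSW.

Several ingredients come from semiparametric statistics. Estimating each occurrence of a nuisance function from separate observations is the device of Newey and Robins (2018). The exponent $2s/(2s+d)$ is that of Robins et al. (2008, 2009) for bilinear functionals with one rough component and a sufficiently regular design density, and Section 7.2 follows their argument. Close pairs of design points are used for variance estimation by Shen et al. (2020). For that problem, we recall a two-scale correction of close pairs from Dobriban et al. (2026), and lower bounds that randomize a rough design density from Aronow and Lopatto (2026). We cite these two preprints from memory. Sections 5.2 and 7.3 draw on their ideas but use none of their results. Obtaining priors by duality goes back at least to Lepski, Nemirovski, and Spokoiny (1999). To our knowledge, the local factor model and both of its thresholds are new.

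The paper is organized as follows. Section 2 states the model. Section 3 constructs an unbiased substitute for the CCE projection, and Section 4 applies it to groups of fixed size. Section 5 treats a continuum of groups, Section 6 gives asymptotic normality, and Section 7 proves the lower bounds. Section 8 discusses implementation and Section 9 concludes.

# 2. The Model with Local Factors

For a random draw $i$, stack the $T$ periods and write

$$\mathbf y_i=\boldsymbol\alpha(w_i)+\mathbf X_i\boldsymbol\beta+\mathbf F(w_i)\boldsymbol\gamma_i+\mathbf e_i, \tag{2.1}$$

where $\mathbf X_i$ is $T\times k$ and $\boldsymbol\alpha(w)$ is a vector of time effects specific to $w$. Let $\mathbf Z_i$ be an observed $T\times m$ matrix, $k\le m<T$, whose first $k$ columns are $\mathbf X_i$. Further columns can include unity, a trend, or $\mathbf y_i$. The local version of the BSW restriction is

$$\mathbf F(w)=\boldsymbol\Psi(w)\boldsymbol\Lambda(w),\qquad \boldsymbol\Psi(w)\equiv E(\mathbf Z_i\mid w_i=w). \tag{2.2}$$

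Neither $\boldsymbol\alpha(\cdot)$ nor $\boldsymbol\Lambda(\cdot)$ need be continuous, and $\boldsymbol\gamma_i$ can depend arbitrarily on $(\mathbf X_i,w_i)$. The local version of strict exogeneity is

$$E(\mathbf e_i\mid w_i)=\mathbf 0,\qquad \mathrm{Cov}(\mathbf x_{ir},e_{it}\mid w_i)=\mathbf 0,\quad r,t=1,\dots,T. \tag{2.3}$$

When $w_i$ is constant we have the BSW model.

Let $\mathbf M_{\boldsymbol\Psi}=\mathbf I_T-\boldsymbol\Psi(\boldsymbol\Psi'\boldsymbol\Psi)^{-1}\boldsymbol\Psi'$, $\mathbf M_i=\mathbf M_{\boldsymbol\Psi(w_i)}$, and $\mathbf u_i=\mathbf y_i-\mathbf X_i\boldsymbol\beta$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and fix a constant $L$. Conditional statements hold almost surely.

**Assumption 1 (Exogeneity):** $E(\mathbf X_i'\mathbf M_i\mathbf u_i\mid w_i)=\mathbf 0$. $\square$

Equations (2.1) through (2.3) imply Assumption 1. The factors drop out because $\mathbf M_i\mathbf F(w_i)=\mathbf 0$, and the time effects drop out because $\mathbf M_iE(\mathbf X_i\mid w_i)=\mathbf 0$. Random slopes $\boldsymbol\beta+\mathbf b_i$ are also covered if $E(\mathbf X_i'\mathbf M_i\mathbf X_i\mathbf b_i\mid w_i)=\mathbf 0$, a conditional form of the assumption in Wooldridge (2005) and BSW.

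**Assumption 2 (Rank Condition):** Both $\det[\boldsymbol\Psi(w_i)'\boldsymbol\Psi(w_i)]$ and the smallest eigenvalue of $E(\mathbf X_i'\mathbf M_i\mathbf X_i\mid w_i)$ are at least $1/L$. $\square$

**Assumption 3 (Moments):** $|\boldsymbol\beta|\le L$ and $E(|\mathbf Z_i|^6+|\mathbf y_i|^6\mid w_i)\le L$. $\square$

The next assumption is used from Section 5 on. Let $\ell=\lceil s\rceil-1$, where $s>0$.

**Assumption 4 (Smoothness):** The observations $(w_i,\mathbf Z_i,\mathbf y_i)$, $i=1,\dots,N$, are i.i.d. with $w_i\in[0,1]^d$. Each entry of $\boldsymbol\Psi$ has a version on $[0,1]^d$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, with those of order $\ell$ being $(s-\ell)$-Hölder with constant $L$. $\square$

The distribution of $w_i$ can be discrete, continuous, mixed, or singular. The last assumption is needed only for inference.

**Assumption 5 (Nondegeneracy):** The smallest eigenvalue of $\mathrm{Var}(\mathbf X_i'\mathbf M_i\mathbf u_i\mid w_i)$ is at least $1/L$. $\square$

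Positive constants $c$ and $C$ can change between lines. They depend only on $(T,m,d,s,L)$ and on fixed block sizes. In the impossibility results, $L$ is assumed to exceed a constant depending only on $m$.

# 3. An Unbiased Substitute for the Residual-Making Matrix

CCE would replace $\boldsymbol\Psi$ by a local average $\hat{\boldsymbol\Psi}$. But

$$\mathrm{tr}\,[\boldsymbol\Psi'E(\mathbf M_{\hat{\boldsymbol\Psi}})\boldsymbol\Psi]=E|\mathbf M_{\hat{\boldsymbol\Psi}}\boldsymbol\Psi|^2,$$

so an estimated projection removes the factors on average only if it removes them with probability one. We therefore use weights that are not projections. For $T\times m$ matrices $\mathbf A$ and $\mathbf B$, consider

$$\mathbf W=\det(\mathbf B'\mathbf A)\,\mathbf I_T-\mathbf A\,\mathrm{adj}(\mathbf B'\mathbf A)\,\mathbf B'. \tag{3.1}$$

The bordered determinant formula gives $\mathbf x'\mathbf W\mathbf y=\det[(\mathbf B,\mathbf x)'(\mathbf A,\mathbf y)]$. Hence $\mathbf W$ is linear in each column of $\mathbf A$ and of $\mathbf B$.

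Given $2m$ matrices $\mathbf Z^{(1)},\dots,\mathbf Z^{(2m)}$, let column $j$ of $\mathbf A$ be column $j$ of $\mathbf Z^{(j)}$, and let column $j$ of $\mathbf B$ be column $j$ of $\mathbf Z^{(m+j)}$. Denote the result by $\mathbf W[\mathbf Z^{(1)},\dots,\mathbf Z^{(2m)}]$. If the arguments are independent with mean $\boldsymbol\Psi$, multilinearity gives

$$E\,\mathbf W[\mathbf Z^{(1)},\dots,\mathbf Z^{(2m)}]=\det(\boldsymbol\Psi'\boldsymbol\Psi)\,\mathbf M_{\boldsymbol\Psi}\equiv\mathbf W_{\boldsymbol\Psi}. \tag{3.2}$$

This holds however noisy the arguments are.

All of our estimators have the following form. Using only $\mathbf w=(w_1,\dots,w_N)$, or only group labels, choose $n$ disjoint blocks of bounded size. Each block has at least one *target*, and its other units are *donors*. Each target $i$ receives a matrix $\mathbf W_i$, computed from $\mathbf w$ and the donors in its block, such that

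$$E(|\mathbf W_i|^3\mid\mathbf w)\le C,\qquad |E(\mathbf W_i\mid \mathbf w)-\mathbf W_{\boldsymbol\Psi(w_i)}|\le C\delta \tag{3.3}$$

for some number $\delta$. With sums over targets, define

$$\hat{\mathbf H}=\sum_i\mathbf X_i'\mathbf W_i\mathbf X_i,\qquad \hat{\boldsymbol\beta}=\hat{\mathbf H}^{-1}\sum_i\mathbf X_i'\mathbf W_i\mathbf y_i. \tag{3.4}$$

Set $\hat{\boldsymbol\beta}=\mathbf 0$ if $\hat{\mathbf H}$ is singular. For risk bounds we use $\tilde{\boldsymbol\beta}$, the projection of $\hat{\boldsymbol\beta}$ onto the ball of radius $L$. The variance estimator clusters by block $b$:

$$\hat{\mathbf V}=\hat{\mathbf H}^{-1}\Big(\sum_b\hat{\mathbf g}_b\hat{\mathbf g}_b'\Big)(\hat{\mathbf H}^{-1})',\qquad \hat{\mathbf g}_b=\sum_{i\in b}\mathbf X_i'\mathbf W_i(\mathbf y_i-\mathbf X_i\hat{\boldsymbol\beta}). \tag{3.5}$$

For a fixed $\mathbf a\ne\mathbf 0$, let $t_{\mathbf a}=\mathbf a'(\hat{\boldsymbol\beta}-\boldsymbol\beta)/(\mathbf a'\hat{\mathbf V}\mathbf a)^{1/2}$.

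**LEMMA 1**: Suppose units are independent given $\mathbf w$, and that Assumptions 1 through 3 and (3.3) hold.

(i) $E(|\tilde{\boldsymbol\beta}-\boldsymbol\beta|\mid\mathbf w)\le C(\delta+n^{-1/2})$.

(ii) Add Assumption 5. Along any sequence of distributions and values of $\mathbf w$ with $n\to\infty$ and $\sqrt n\,\delta\to0$, conditionally on $\mathbf w$, $t_{\mathbf a}\xrightarrow{d}\mathrm{Normal}(0,1)$ and $\hat{\mathbf V}=O_p(1/n)$.

**Proof**: Condition on $\mathbf w$ throughout. Let $\mathbf H_b=\sum_{i\in b}\mathbf X_i'\mathbf W_i\mathbf X_i$ and $\mathbf g_b=\sum_{i\in b}\mathbf X_i'\mathbf W_i\mathbf u_i$. These pairs are independent across blocks. Since $\mathbf W_i$ is independent of the targets' data, they have bounded third moments, and Assumptions 1 and 2 give

$$|E\mathbf g_b|\le C\delta,\qquad \mathbf x'(E\mathbf H_b)\mathbf x\ge (L^{-2}-C\delta)|\mathbf x|^2\quad\text{for all }\mathbf x.$$

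(i) We may assume that $\delta$ is small, because $|\tilde{\boldsymbol\beta}-\boldsymbol\beta|\le2L$. By Chebyshev's inequality, the smallest singular value of $\hat{\mathbf H}/n$ is at least $L^{-2}/4$ with probability at least $1-C/n$. On that event $|\tilde{\boldsymbol\beta}-\boldsymbol\beta|\le C|n^{-1}\sum_b\mathbf g_b|$. The right side has expectation at most $C(\delta+n^{-1/2})$.

(ii) Conditioning on the targets' data shows that

$$\mathrm{Var}(\mathbf g_b)\succeq\sum_{i\in b}\mathrm{Var}[\mathbf X_i'(E\mathbf W_i)\mathbf u_i]\succeq(L^{-3}-C\delta)\mathbf I_k.$$

So $\boldsymbol\Omega=n^{-1}\sum_b\mathrm{Var}(\mathbf g_b)$ has eigenvalues bounded away from zero and infinity. Lyapunov's theorem and $\sqrt n\,\delta\to0$ show that $(n\boldsymbol\Omega)^{-1/2}\sum_b\mathbf g_b$ is asymptotically standard normal. The law of large numbers gives $(\hat{\mathbf H}-E\hat{\mathbf H})/n=o_p(1)$ and $n^{-1}\sum_b\mathbf g_b\mathbf g_b'=\boldsymbol\Omega+o_p(1)$. The second statement also holds for $\hat{\mathbf g}_b=\mathbf g_b-\mathbf H_b(\hat{\boldsymbol\beta}-\boldsymbol\beta)$, since $\hat{\boldsymbol\beta}$ is consistent. Slutsky's theorem completes the proof. $\square$

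# 4. Groups of Fixed Size

Suppose we sample $G$ i.i.d. groups of $n_0$ units, with $n_0$ fixed. Each group has a characteristic $w$, which can be unobserved and can take values in any space. Units are i.i.d. given $w$. None of the group means can be estimated consistently.

**THEOREM 1**: (i) If $n_0\ge2m+1$, then under Assumptions 1 through 3 there is an estimator of the form (3.4) with $E|\tilde{\boldsymbol\beta}-\boldsymbol\beta|\le CG^{-1/2}$. Under Assumption 5, $t_{\mathbf a}$ is asymptotically standard normal as $G\to\infty$.

(ii) If $n_0\le2m$, then for every $T>m$ there are two models with different slopes and the same distribution of the data. Both satisfy (2.1) through (2.3) with $\boldsymbol\alpha=\mathbf 0$, and Assumptions 1 through 3.

**Proof**: (i) Use each group as a block, with its first $2m$ units as donors. By (3.2), Lemma 1 applies with $\delta=0$ and $n=G$.

(ii) Set all data after period $m+1$ to zero. For $t\le m+1$, let row $t$ of $\mathbf Z$ be $\mathbf v_t\in\{\pm1\}^m$ and let $y_t\in\{\pm1\}$. A group is described by $w=(\boldsymbol\psi_t,\theta_t)_{t\le m+1}$, where $\boldsymbol\psi_t$ is $1\times m$ and all entries are at most $1/[2(m+1)^2]$ in absolute value. Relative to the uniform distribution, a unit has density

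$$1+\sum_t\boldsymbol\psi_t\mathbf v_t'+\sum_t\theta_tv_{t1}y_t. \tag{4.1}$$

Row $t$ of $\boldsymbol\Psi(w)$ is then $\boldsymbol\psi_t$.

Define a distribution $\Pi_\theta$ for $w$ as follows. Draw a period $\tau$ uniformly from $\{1,\dots,m+1\}$, and set $\boldsymbol\psi_\tau=\mathbf 0$ and $\theta_\tau=\theta$. Draw the remaining entries uniformly from the part of their range on which the other $m$ rows $\boldsymbol\psi_t$ have absolute determinant above a small constant.

The columns of $\boldsymbol\Psi(w)$ span exactly the coordinates $t\le m+1$, $t\ne\tau$. Take $\boldsymbol\beta=(\theta,0,\dots,0)'$ and $\mathbf F=\boldsymbol\Psi$, and absorb those coordinates of $\mathbf u$ into the factor term. What remains is $e_\tau=y_\tau-\theta v_{\tau1}$. By (4.1) it has mean zero and is uncorrelated with every entry of $\mathbf X$. Also $E(\mathbf X'\mathbf M_{\boldsymbol\Psi}\mathbf X\mid w)=\mathbf I_k$. The assumptions therefore hold under $\Pi_\theta$ and under any reweighting of it.

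The density of $n_0$ units is a polynomial in $w$ of degree at most $2m$. Suppose a polynomial $P$ of this degree vanishes $\Pi_0$-almost surely. Then it vanishes on each subspace $\{\boldsymbol\psi_\tau=\mathbf 0,\theta_\tau=0\}$, so each of its monomials involves all $m+1$ periods. Given $\tau$, the other $m$ periods have total degree at most $2m-1$ in such a monomial, so one of them has degree exactly one. Changing the sign of that period's variables preserves $\Pi_\theta$ given $\tau$. Hence $\int P\,d\Pi_\theta=0$.

It follows that $P\mapsto\int P\,d(\Pi_\theta-\Pi_0)$ is a well-defined linear functional on the polynomials of degree at most $2m$, viewed as a subspace of $L^2(\Pi_0)$. It is represented by an element $r_\theta$ of that subspace, and $\int r_\theta\,d\Pi_0=0$. The subspace is finite dimensional, so $\|r_\theta\|_{L^\infty(\Pi_0)}\to0$ as $\theta\to0$. For small $\theta\neq0$, $(1+r_\theta)\Pi_0$ is a probability distribution with slope zero that generates the same data as $\Pi_\theta$. $\square$

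# 5. Estimation with a Continuum of Groups

Under Assumption 4, no two units need share a value of $w$. Define

$$s_*=\min(s,1),\qquad \rho=\min\Big\{\frac12,\ \frac{s+s_*}{d+2s_*}\Big\}. \tag{5.1}$$

Note that $\rho=1/2$ exactly when $s\ge d/2$.

## 5.1. The Basic Estimator

Let $\boldsymbol\phi(w)\in\mathbb R^D$ list the monomials of degree at most $\ell$, and set $K=2(2m+1)D$. For $N\ge4K$, partition $[0,1]^d$ into cubes of side $h=1/\lfloor(N/4K)^{1/d}\rfloor$. Within each cube, form blocks of $2K$ units in index order. Fewer than $N/2$ units are left over, so there are at least $N/4K$ blocks. The first $K$ units of a block are its *pool*, and the others are *candidates*.

From the pool, select disjoint sets $S_0,\dots,S_{2m}$ in turn. At each step, consider the vectors $\boldsymbol\phi(w_j)$ of the units not yet selected, and choose from them a basis of their span with the largest volume. Break ties lexicographically in index order. These bases are the barycentric spanners of Awerbuch and Kleinberg (2008).

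Call a candidate $i$ *covered* if, for every $r=0,\dots,2m$,

$$\boldsymbol\phi(w_i)=\sum_{j\in S_r}c_j(w_i)\boldsymbol\phi(w_j),\qquad |c_j(w_i)|\le1. \tag{5.2}$$

For a covered candidate let $\mathbf Z_i^{(r)}=\sum_{j\in S_r}c_j(w_i)\mathbf Z_j$. The weights reproduce the Taylor polynomial of $\boldsymbol\Psi$ at $w_i$, whose remainder at $w$ is at most $C|w-w_i|^s$. Therefore

$$|E(\mathbf Z_i^{(r)}\mid\mathbf w)-\boldsymbol\Psi(w_i)|\le Ch^s. \tag{5.3}$$

The *basic estimator* takes every covered candidate as a target, with $\mathbf W_i=\mathbf W[\mathbf Z_i^{(1)},\dots,\mathbf Z_i^{(2m)}]$. The arguments are independent given $\mathbf w$, so (3.3) holds with $\delta=h^s$.

## 5.2. The Paired Estimator

When $s<d/2$ the bias $h^s$ is too large, and we use the rare units that have a very close neighbor. For $0<\varepsilon\le1$, call two covered candidates $i\ne i'$ in a block a *close pair* if

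$$|w_i-w_{i'}|_\infty\le\varepsilon h,\qquad \max_{j\in S_0}|c_j(w_i)-c_j(w_{i'})|\le\varepsilon.$$

For such a pair define

$$\mathbf Z_i^*=\mathbf Z_{i'}+\sum_{j\in S_0}[c_j(w_i)-c_j(w_{i'})]\mathbf Z_j.$$

These weights also reproduce polynomials of degree $\ell$ at $w_i$, and so

$$|E(\mathbf Z_i^*\mid\mathbf w)-\boldsymbol\Psi(w_i)|\le C(\varepsilon h)^s+C\varepsilon h^s\le C\varepsilon^{s_*}h^s. \tag{5.4}$$

One accurate proxy can correct all $2m$ arguments. Let $\mathbf W_i^{0}$ be the basic weight, and let $\mathbf W_i^{r}$ be the same weight with argument $r$ replaced by $\mathbf Z_i^*$. Set

$$\mathbf W_i=\sum_{r=1}^{2m}\mathbf W_i^{r}-(2m-1)\mathbf W_i^{0}. \tag{5.5}$$

Each term has independent arguments. Take conditional expectations and expand around $\boldsymbol\Psi(w_i)$ by multilinearity. The constant terms sum to $\mathbf W_{\boldsymbol\Psi(w_i)}$. The term linear in the bias of $\mathbf Z_i^{(r)}$ occurs $2m-1$ times in the sum, so it cancels. The remaining terms involve either the bias in (5.4) or at least two of the biases in (5.3). Thus (3.3) holds with

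$$\delta=\varepsilon^{s_*}h^s+h^{2s}. \tag{5.6}$$

The *paired estimator* uses the first close pair in each block that has one, with $i$ as the block's only target. It keeps only the first $\lceil N\varepsilon^d\rceil$ such blocks.

## 5.3. Rates of Convergence

It remains to count the usable blocks without restricting the distribution of $w_i$. We use the following result of Warren (1968) and Pollack and Roy (1993): any $J$ real polynomials of degree at most $\ell'$ in $d$ variables realize at most $C(d,\ell')J^d$ sign vectors in $\{-,0,+\}^J$.

**LEMMA 2**: Condition on the cube to which each unit belongs. For every distribution of $w_i$, (i) each candidate is covered with probability at least $1/2$, and (ii) each block contains a close pair with probability at least $c\varepsilon^d$.

**Proof**: (i) Locations within a cube are i.i.d. Run the selection on $K+1$ draws. A draw that is never selected satisfies (5.2), since a coefficient larger than one in absolute value would permit an exchange that increases the volume. Deleting that draw changes none of the selections.

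Hence, for each $j$, the probability that draw $j$ is never selected is at most the probability that it is covered by the sets chosen from the other $K$ draws. The latter is the probability in question. At most $K/2$ of the $K+1$ draws are selected, and averaging over $j$ gives (i).

(ii) Condition also on the pool's locations. On covered points, each $c_j(w)$ agrees with a fixed linear function of $\boldsymbol\phi(w)$, and so with a polynomial of degree at most $\ell$. Label a covered point by the integer parts of the coordinates of $w/(\varepsilon h)$ and of $c_j(w)/\varepsilon$, $j\in S_0$. The label is determined by the signs of at most $C/\varepsilon$ polynomials of degree at most $\max(\ell,1)$. There are therefore at most $C\varepsilon^{-d}$ labels.

Two covered candidates with the same label form a close pair. If $\pi$ is the conditional probability of being covered, the Cauchy–Schwarz inequality shows that two given candidates do so with probability at least $\pi^2\varepsilon^d/C$. By (i), $E\pi^2\ge1/4$. $\square$

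For $s\le d/2$, let $\varepsilon_N=N^{-(d-2s)/[d(d+2s_*)]}$. Direct calculation gives

$$N\varepsilon_N^d=N^{2\rho},\qquad \varepsilon_N^{s_*}N^{-s/d}=N^{-\rho},\qquad N^{-2s/d}\le N^{-\rho}. \tag{5.7}$$

**THEOREM 2**: Use the basic estimator if $s\ge d/2$, and the paired estimator with $\varepsilon=\varepsilon_N$ otherwise. Under Assumptions 1 through 4, for every distribution of $w_i$,

$$E|\tilde{\boldsymbol\beta}-\boldsymbol\beta|\le CN^{-\rho}.$$

**Proof**: Blocks are independent given cube membership. By Lemma 2, (5.7), and Chebyshev's inequality, the number of blocks used satisfies $n\ge cN^{2\rho}$ with probability at least $1-CN^{-2\rho}$. Since $h\le CN^{-1/d}$, both estimators have $\delta\le CN^{-\rho}$. Apply Lemma 1(i), and use the bound $2L$ on the exceptional event. $\square$

# 6. Asymptotic Normality

**THEOREM 3**: Use the basic estimator if $s>d/2$, and the paired estimator with $\varepsilon=\varepsilon_N/\log N$ otherwise. Then $t_{\mathbf a}\xrightarrow{d}\mathrm{Normal}(0,1)$, uniformly over distributions satisfying Assumptions 1 through 5. The standard error is $O_p(N^{-1/2})$ in the first case and $O_p[N^{-\rho}(\log N)^{d/2}]$ in the second.

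**Proof**: By Lemma 2, with probability tending to one uniformly, $n$ is of order $N$ in the first case and $N^{2\rho}(\log N)^{-d}$ in the second. In the first case $\sqrt n\,\delta\le CN^{1/2-s/d}\to0$. In the second, (5.6) and (5.7) give $\sqrt n\,\delta\le C(\log N)^{-d/2}\to0$. Lemma 1(ii) applies along every sequence of distributions. $\square$

No separate adjustment for first-stage estimation is needed. A target and its donors belong to the same block, so (3.5) already includes that variation.

# 7. Lower Bounds

Let $\mathcal R_N=\inf_{\check{\boldsymbol\beta}}\sup E|\check{\boldsymbol\beta}-\boldsymbol\beta|$. The infimum is over all estimators, and the supremum is over distributions satisfying Assumptions 1 through 4.

**THEOREM 4**: (i) If $s\ge d/2$ or $s\le1$, then $\mathcal R_N\ge cN^{-\rho}$.

(ii) If $1<s<d/2$, then for every integer $Q\ge2$ and all large $N$, $\mathcal R_N\ge c_QN^{-\rho-1/Q}$.

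Both bounds hold within the submodel of (2.1) and (2.2) with one local factor, no time effects, bounded data, $E(\mathbf e_i\mid\mathbf X_i,w_i)=\mathbf 0$, and a density for $w_i$ bounded by $2^{d+1}$.

Theorems 2 and 4 give the table in Section 1. The rest of this section proves Theorem 4, and constants may now depend on $Q$.

We use Le Cam's method. If two priors, with first slope coefficients $0$ and $\theta$, induce sample distributions within total variation $1/2$, then $\mathcal R_N\ge\theta/4$. The squared Hellinger distance $\int(\sqrt{p}-\sqrt{p'})^2$ bounds the squared total variation, is subadditive over products, and does not increase under marginalization.

## 7.1. A Submodel

Let $\boldsymbol\iota_t$ be the $t$th unit vector in $\mathbb R^T$. Set

$$\mathbf Z=(\boldsymbol\iota_1,\dots,\boldsymbol\iota_m)+\boldsymbol\iota_T(v,v_2,\dots,v_k,0,\dots,0),\qquad \mathbf y=y_1\boldsymbol\iota_1+y_T\boldsymbol\iota_T,$$

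where $v_2,\dots,v_k$ are uniform signs independent of each other and of everything else. Given $w$, the triple $(v,y_1,y_T)\in\{\pm1\}^3$ has density

$$p(\mu)+\lambda\, b(\mu)+\theta(1-\mu^2)\,\dot b \tag{7.1}$$

relative to the uniform distribution, where

$$p(\mu)=1+\mu v,\qquad b(\mu)=vy_1+\mu vy_T,\qquad \dot b=\partial b/\partial\mu=vy_T.$$

Here $\mu=\mu(w)$, $\lambda=\lambda(w)$, and the constant $\theta$ are at most $1/8$ in absolute value. So (7.1) is at least $1/2$.

Since $E(v\mid w)=\mu$, the first column of $\boldsymbol\Psi(w)$ is $\boldsymbol\iota_1+\mu\boldsymbol\iota_T$, and the others are constant. The identity $(1+\mu v)(v-\mu)=(1-\mu^2)v$ gives

$$E(\mathbf y\mid\mathbf X,w)=\theta(\boldsymbol\iota_1+v\boldsymbol\iota_T)+(\boldsymbol\iota_1+\mu\boldsymbol\iota_T)\Big(\frac{\lambda v}{1+\mu v}-\theta\Big).$$

This is (2.1) with $\boldsymbol\beta=(\theta,0,\dots,0)'$ and one factor. Moreover, $\det(\boldsymbol\Psi'\boldsymbol\Psi)=1+\mu^2$ and

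$$E(\mathbf X'\mathbf M_{\boldsymbol\Psi}\mathbf X\mid w)=\mathrm{diag}(1-\mu^2,1,\dots,1)/(1+\mu^2).$$

Assumptions 1 through 4 therefore hold whenever $\mu$ has the smoothness in Assumption 4. Taking $w$ uniform, $\mu=\lambda=0$, and $\theta\in\{0,cN^{-1/2}\}$ gives $\mathcal R_N\ge cN^{-1/2}$. This settles $s\ge d/2$, and from now on $s<d/2$.

Partition $[0,1]^d$ into $J=h^{-d}$ cells of side $h$, to be chosen. Give each cell probability $1/J$, placed on the concentric cube of side $h/2$. Use affine coordinates $\xi\in U=[0,1)^d$ on that inner cube.

Let $P_\zeta$ be the polynomial in $\xi$ of degree at most $Q-1$ with coefficient vector $\zeta$. A *cell model* is a triple $x=(f,g,\zeta)$, where $f$ is a probability density on $U$ with $1/2\le f\le2$, $g$ is a measurable function with $|g|\le1/16$, and $|\zeta|_\infty\le1$. Let $\xi$ have density $f$, and put

$$\lambda=g/f,\qquad \mu=\eta P_\zeta,\qquad \eta=c_0h^s.$$

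An observation in the cell then has density

$$\pi_{\theta,x}=f\,p(\mu)+g\,b(\mu)+\theta f(1-\mu^2)\dot b\ \ge\ 1/4. \tag{7.2}$$

Extend $\mu$ to the whole cell using a rescaled smooth cutoff that equals one on the inner cube and vanishes near the cell boundary. Derivatives of order $j\le\ell+1$ are bounded by $C\eta h^{-j}$. For small $c_0$, every assignment of cell models to cells thus satisfies Assumption 4 and $|\mu|\le1/8$.

Our priors draw cell models independently across cells. Cell membership has the same distribution under both priors, and given membership the cells are independent.

## 7.2. Matching One Observation per Cell

Take $f=1$, $\mu=\eta\sigma_1$, and $g=\sigma_2/16$, where $\sigma_1$ and $\sigma_2$ are signs. Under slope zero, let the signs be independent and uniform. Under slope $\theta=\eta/16$, give them probabilities $[1-(1-\eta^2)\sigma_1\sigma_2]/4$. Under both priors, (7.2) averages to one. Cells with a single observation therefore carry no information.

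The density (7.2) is within $C\eta$ of $1+gvy_1$, and $g$ has the same distribution under both priors. So for a cell with $q\ge2$ observations, the two mixture densities differ by at most $C^q\eta$. Both are at least $4^{-q}$, and their squared Hellinger distance is at most $C^q\eta^2$.

A cell has $q$ observations with probability at most $(N/J)^q/q!$. If $J\ge N$, the squared Hellinger distance for the whole sample is therefore at most $C\eta^2N^2/J$. Choose $1/h=\lceil N^{2/(2s+d)}\rceil$, so that $J\ge N$ and this bound is at most $Cc_0^2$. For small $c_0$ we obtain

$$\mathcal R_N\ge cN^{-2s/(2s+d)}. \tag{7.3}$$

This completes part (i).

## 7.3. Matching Many Observations per Cell

When $s>1$, (7.3) is not sharp, and we also vary the design density $f$. By (7.2), changing $\theta$ acts like differentiating $b(\mu)$ with respect to $\mu$ at one observation. We first construct directions for $\zeta$ that move $\mu$ at one observation and at no other.

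For a function $\kappa$ on $U^Q$, let $\|\kappa\|_*$ be the infimum of the total mass of $\nu$ over measurable representations

$$\kappa(\xi_1,\dots,\xi_Q)=\int\prod_{i=1}^Q\varphi_{i,z}(\xi_i)\,\nu(dz),\qquad|\varphi_{i,z}|\le1,\quad\nu\ge0.$$

This norm is subadditive and submultiplicative.

**LEMMA 3**: Let $R\ge1$ be an integer. For each $i\le Q$ there are an indicator $\chi_i$ and a coefficient vector $\zeta^i$, both functions of $(\xi_1,\dots,\xi_Q)$, such that:

(a) $P_{\zeta^i}(\xi_j)=\chi_i1[i=j]$ for all $j$;

(b) each entry of $\zeta^i$ has $\|\cdot\|_*\le CR^Q2^R$;

(c) the set $\{\chi_i=0\}$ has Lebesgue measure at most $CR^Q2^{-dR}$.

**Proof**: For $\xi\ne\xi'$, let $r(\xi,\xi')$ be the first $r\ge1$ at which $o=\lfloor2^r\xi\rfloor-\lfloor2^r\xi'\rfloor$ has a coordinate of absolute value at least two. Set $r(\xi,\xi)=\infty$. At that first level $|o|_\infty\le3$. Let $l$ be the first coordinate with $|o_l|\ge2$, and define the affine function

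$$A_{\xi,\xi'}(z)=\frac{z_l-\xi'_l}{\xi_l-\xi_l'}.$$

It equals one at $\xi$ and zero at $\xi'$.

Fix $r$ and $o$. The pairs with these values form a union of sets $I\times I'$, where $I$ ranges over some dyadic cubes of side $2^{-r}$ and $I'=I-2^{-r}o$. With independent uniform signs $\sigma_I$, the indicator of this union is

$$E\Big[\sum_I\sigma_I1_I(\xi)\cdot\sum_I\sigma_I1_{I'}(\xi')\Big],$$

so it has norm at most one. On the union, $\xi_l-\xi_l'=2^{-r}(o_l+a-a')$, where $a$ and $a'$ are the fractional parts of $2^r\xi_l$ and $2^r\xi'_l$. If $o_l\ge2$, then

$$\frac1{o_l+a-a'}=\int_0^\infty e^{-\tau a}\,e^{-\tau(1-a')}\,e^{-\tau(o_l-1)}\,d\tau$$

also has norm at most one. The case $o_l\le-2$ is symmetric. Summing over the at most $7^d$ offsets, the coefficients of $1[r(\xi,\xi')=r]A_{\xi,\xi'}$ have norm at most $C2^r$.

Now set

$$\chi_i=1\Big[\sum_{j\ne i}r(\xi_i,\xi_j)\le R\Big],\qquad P_{\zeta^i}=\chi_i\prod_{j\ne i}A_{\xi_i,\xi_j},$$

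with $\zeta^i=0$ when $\chi_i=0$. Part (a) is immediate. For (b), sum over the at most $R^Q$ admissible vectors of levels, each of which contributes at most $C2^R$. For (c), given $\xi_i$, the set of $\xi_j$ at level $r$ has measure at most $7^d2^{-dr}$. So $\{\chi_i=0\}$ has measure at most $C\sum_{r>R}r^Q2^{-dr}\le CR^Q2^{-dR}$. $\square$

**LEMMA 4**: There is $c_1>0$, depending only on $Q$ and $d$, with the following property. If $\theta=c_1\eta R^{-Q}2^{-R}$, there are finite mixtures of the densities $\pi_{0,x}^{\otimes Q}$ and of the densities $\pi_{\theta,x}^{\otimes Q}$ whose squared Hellinger distance is at most $C\theta^2R^Q2^{-dR}$.

**Proof**: Work in $L^2$ of the uniform distribution on $(U\times\{\pm1\}^3)^Q$. Let $\Delta$ be the distance between the convex hulls of the two families. All the densities are at least $4^{-Q}$, so it suffices to show that

$$\Delta\le C\theta(R^Q2^{-dR})^{1/2}. \tag{7.4}$$

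*Step 1 (separation).* Suppose $\Delta>0$. Take the element of smallest norm in the closure of the difference of the hulls, and normalize it. This gives a function $\Phi$, symmetric in the $Q$ observations, with $\|\Phi\|_2=1$ and

$$\langle\Phi,\pi_{\theta,x}^{\otimes Q}\rangle\ge\langle\Phi,\pi_{0,x'}^{\otimes Q}\rangle+\Delta\quad\text{for all }x,x'.$$

Subtract a constant from $\Phi$ to obtain $\Phi_0$, and write $G_\theta(x)=\langle\Phi_0,\pi_{\theta,x}^{\otimes Q}\rangle$. Choose the constant so that $\sup_xG_0=\omega$ and $\inf_xG_0=-\omega$ for some $\omega\ge0$. Then

$$\inf_xG_\theta(x)\ge\omega+\Delta. \tag{7.5}$$

*Step 2 (polarization).* For fixed $\zeta$, the set $\mathcal D_\zeta$ of densities $\pi_{0,(f,g,\zeta)}$ is convex. For $\pi_1,\dots,\pi_Q\in\mathcal D_\zeta$, symmetry of $\Phi_0$ gives

$$\langle\Phi_0,\pi_1\otimes\dots\otimes\pi_Q\rangle=\frac1{Q!}\sum_{\emptyset\ne S\subseteq\{1,\dots,Q\}}(-1)^{Q-|S|}|S|^Q\langle\Phi_0,\bar\pi_S^{\otimes Q}\rangle,$$

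where $\bar\pi_S$ is the average over $S$. The left side is thus at most $C\omega$ in absolute value.

Let $|\varphi|\le1$ and $\bar\varphi=\int_U\varphi$. Then

$$\varphi b=16\Big(p+\frac{\varphi}{16}b\Big)-16p,\qquad \varphi p=4\Big(1+\frac{\varphi-\bar\varphi}4\Big)p+(\bar\varphi-4)p.$$

Each is a combination of two elements of $\mathcal D_\zeta$ with bounded coefficients. Write $p_i$ and $b_i$ for $p(\mu)$ and $b(\mu)$ evaluated at observation $i$. By multilinearity and the definition of $\|\cdot\|_*$, for any $\kappa$ and any choices $a_i\in\{p_i,b_i\}$,

$$\Big|\Big\langle\Phi_0,\ \kappa\prod_ia_i\Big\rangle\Big|\le C\omega\|\kappa\|_*.$$

For fixed $\kappa$, this inner product is a polynomial in $\zeta$ of degree at most $Q$, and the bound holds on the whole cube $|\zeta|_\infty\le1$. All norms on this space of polynomials are equivalent. So every partial derivative $\partial_\zeta$ of order at most $Q$ satisfies, on the same cube,

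$$\Big|\Big\langle\Phi_0,\ \kappa\,\partial_\zeta\prod_ia_i\Big\rangle\Big|\le C\omega\|\kappa\|_*. \tag{7.6}$$

*Step 3 (changing the slope).* Fix $x=(f,g,\zeta)$. Using subscripts for evaluation at observation $i$, define

$$\tilde\pi=\prod_{i=1}^Q\big[f_ip_i+g_ib_i+\theta\chi_if_i(1-\mu_i^2)\dot b_i\big].$$

The difference $\pi_{\theta,x}^{\otimes Q}-\tilde\pi$ is bounded by $C\theta$ and vanishes when all $\chi_i=1$. It integrates to zero, because averaging either product over the signs gives $\prod_if_i$. We may therefore replace $\Phi_0$ by $\Phi$ in its inner product, and Lemma 3(c) gives

$$|G_\theta(x)-\langle\Phi_0,\tilde\pi\rangle|\le C\theta(R^Q2^{-dR})^{1/2}. \tag{7.7}$$

Next, $\tilde\pi-\pi_{0,x}^{\otimes Q}$ is a sum of fewer than $3^Q$ terms

$$\theta^{|I|}\,\kappa\prod_{i\in I}\chi_i\dot b_i\prod_{j\notin I}a_j,$$

where $I$ is nonempty, $a_j\in\{p_j,b_j\}$, and $\|\kappa\|_*\le2^Q$. By Lemma 3(a), moving $\zeta$ in direction $\zeta^i$ changes $\mu_j$ at rate $\eta\chi_i1[i=j]$. Hence

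$$\prod_{i\in I}\chi_i\dot b_i\prod_{j\notin I}a_j=\eta^{-|I|}\Big[\prod_{i\in I}(\zeta^i\cdot\nabla_\zeta)\Big]\Big(\prod_{i\in I}b_i\prod_{j\notin I}a_j\Big).$$

Expand the directional derivatives in coordinates, and absorb the entries of the $\zeta^i$ into $\kappa$. By Lemma 3(b) and (7.6), the term's inner product with $\Phi_0$ is at most

$$C\omega(\theta R^Q2^R/\eta)^{|I|}=C\omega c_1^{|I|}$$

in absolute value. For small $c_1$ it follows that $|\langle\Phi_0,\tilde\pi\rangle-G_0(x)|\le\omega$.

Combine this with (7.7) and take the infimum over $x$. Since $\inf_xG_0=-\omega$, we obtain $\inf_xG_\theta\le C\theta(R^Q2^{-dR})^{1/2}$. Together with (7.5), this proves (7.4). $\square$

**Proof of Theorem 4(ii)**: Take $1/h=\lceil N^{(1+2/Q)/d}\rceil$. The probability that some cell has more than $Q$ observations is at most $J(N/J)^{Q+1}\le1/N$. Let $R$ be the smallest positive integer with $2^{(d+2)R}\ge N^{1-2s/d}$, so that $R$ is of order $\log N$. Use the two priors from Lemma 4 in every cell.

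Suppose no cell has more than $Q$ observations. The distribution in each occupied cell is then a marginal of the corresponding mixture in Lemma 4. At most $N$ cells are occupied. Given membership, the squared Hellinger distance is at most

$$CN\theta^2R^Q2^{-dR}\le CN\eta^2R^{-Q}2^{-(d+2)R}\le CR^{-Q}\to0.$$

So for large $N$, Le Cam's method gives

$$\mathcal R_N\ge\theta/4\ge c\,N^{-\frac sd-\frac{2s}{dQ}-\frac{d-2s}{d(d+2)}}(\log N)^{-Q}.$$

Finally, $s/d+(d-2s)/[d(d+2)]=(s+1)/(d+2)=\rho$, and $2s/(dQ)<1/Q$. $\square$

# 8. Practical Considerations

Once the weights are formed, (3.4) is a pooled instrumental variables regression with instruments $\mathbf W_i'\mathbf X_i$, and (3.5) is its usual cluster-robust variance. When $\ell=0$, every candidate is covered and each proxy is the matrix $\mathbf Z_j$ of one neighbor. For scalar $w$ this already gives $\sqrt N$ inference whenever $s>1/2$.

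For $\sqrt N$ inference in general, one need not know $s$. With polynomial degree $\lfloor d/2\rfloor$, (5.3) holds with exponent $\min(s,\lfloor d/2\rfloor+1)$, so the proof of Theorem 3 applies for every $s>d/2$. The paired estimator does use $s$. The block sizes were chosen to keep the proofs short, and we make no claim of efficiency.

Known columns of $\mathbf Z_i$, such as unity or a trend, need no donors and can be inserted directly in (3.1). In the group setting, $2k+1$ units therefore suffice for $\mathbf Z_i=(\mathbf 1,\mathbf X_i)$. The necessity result in Theorem 1(ii) concerns the case in which all $m$ means are unknown, and it uses the covariance form (2.3) of strict exogeneity.

# 9. Concluding Remarks

Modeling factors through cross-sectional means allows the factors to differ across units, with no additional time periods. Under conditional exogeneity, rank, and moment conditions, what is required is $2m+1$ units per group for identification, or smoothness $s\ge d/2$ for $\sqrt N$ estimation with a continuum of groups. Below that smoothness, the optimal exponent is (5.1).

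Some questions remain. For $1<s<d/2$ we have not determined the subpolynomial factor in the minimax risk. Our least favorable densities vanish on part of the cube, so we have not shown that the same lower bounds hold for densities bounded away from zero. We also require the rank condition at almost every $w$. Like BSW, we do not cover lagged dependent variables or other forms of feedback.
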